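# A Folk Theorem for Distributionally Robust Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributionally robust Markov game (RMG), every agent evaluates play against its own worst-case environment. Existing theory shows that robust equilibria exist and how to learn one. This work asks which robust values equilibria can deliver when the agents remember the past. For time-homogeneous RMGs with total variation uncertainty sets and agent-specific radii, we determine the long-horizon limit set exactly, with no irreducibility or dimension assumption. Every point of this set is attained, in total value and in equilibrium gap, up to a leading error of order $\sqrt{(H/\sigma)\log(H\sigma)}$ for a fixed number of agents. Here $H$ is the horizon and $\sigma$ is the smallest radius. A lower bound shows that this error in value is optimal, including the logarithm. Interior points are attained with bounded error after every history. The equilibria work by mutual insurance, and in an $n$-agent constant-sum game they can have asymptotically $n$ times the robust welfare of every Markov policy. The factor $n$ is the largest possible.

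## 1 Introduction

Policies for multi-agent systems are often designed in one environment and deployed in another. Robust Markov games model this mismatch by letting each agent maximize its worst-case return over a set of transition kernels (Kardeş et al., 2011; Zhang et al., 2020). In the formulation of Shi et al. (2024a), agent $i$ chooses its own total variation (TV) radius $\sigma_i$, so that $n$ agents face $n$ separate adversaries. Their algorithm learns some Markov equilibrium of this game. It does not address how good an equilibrium can be.

### 1.1 Memory as insurance

In a standard Markov game, the value vector of any policy from a given initial state is matched by a Markov policy (Derman and Strauch, 1966). This fails when the agents fear different environments.

**Example: sharing a catch.** *Each day a shoal appears in the waters of boat 1, in those of boat 2, or in common waters, each with nominal probability $1/3$. In common waters, the boats' joint action decides who lands it. Both radii are $1/3$, so each boat fears that the shoal will never visit its own waters. Under a Markov policy, the two robust values therefore sum to at most about $1/3$ per day. If the common catch always goes to the boat that is behind, then each boat secures about $1/3$ per day.*

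The two fears cannot both come true, and a policy with memory can exploit this. Memory thus changes what is feasible, as well as what can be enforced. This leads to the question studied here:

> *Which robust values can equilibria sustain over a long horizon, and how do they depend on the agents' different radii?*

### 1.2 Main contributions

Let $L=1/\min_i\sigma_i$.

- *An exact folk theorem.* The per-step values of approximate robust Nash, correlated and coarse correlated equilibria converge to an explicit convex set $\mathcal E$ (Theorem 1). The limit is unchanged if the equilibrium condition is imposed after every history. For interior points of $\mathcal E$, the gap can be bounded independently of $H$ (Theorem 2).
- *The optimal rate.* Our policy attains any point of $\mathcal E$ with leading error $O(\sqrt{nHL\log(4nH/L)})$. Already for two agents, an error of order $\sqrt{HL\log(H/L)}$ in value is unavoidable (Theorem 3).
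- *The price of Markov policies.* Restricting to Markov policies can cost a factor $n$ in robust welfare, and asymptotically no more (Theorem 4).

**Notation.** We write $\Delta(\mathcal X)$ for the simplex over $\mathcal X$, $pb$ for the mean of a function $b$ under a distribution $p$, and $\mathrm{sp}(b)=\max b-\min b$. The vector $e_k$ is the $k$-th standard basis vector.

## 2 Background: Distributionally Robust Markov Games

**The game.** There are $n$ agents, a set $\mathcal S$ of $S\ge2$ states, and a finite joint action set $\mathcal A=\prod_i\mathcal A_i$. The rewards $r=(r_1,\dots,r_n):\mathcal S\times\mathcal A\to[0,1]^n$ and the nominal kernel $P^0$ are known and do not depend on the time step. The uncertainty sets are
$$\mathcal U^\sigma_{s,a}=\{p\in\Delta(\mathcal S):\tfrac12\|p-P^0_{s,a}\|_1\le\sigma\},\qquad \mathcal U^\sigma=\textstyle\prod_{s,a}\mathcal U^\sigma_{s,a}.$$
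We assume $0<\sigma_i\le1-1/S$, which ensures that different radii give different sets. Let $\delta$ be the smallest positive difference between two of the numbers $0,\sigma_1,\dots,\sigma_n$. Let $J_i=\{j:\sigma_j\ge\sigma_i\}$ be the set of agents at least as cautious as $i$.

**Policies and robust values.** A history is $\tau_h=(s_1,a_1,\dots,s_h)$. A policy $\pi$ maps histories to $\Delta(\mathcal A)$. It is a *product* policy if all these distributions are products, and *Markov* if they depend only on $(h,s_h)$. A *$\sigma$-adversary* maps $(\tau_h,a_h)$ to a distribution in $\mathcal U^\sigma_{s_h,a_h}$, from which $s_{h+1}$ is drawn. The robust value is
$$V_i^\pi(\tau_h)=\min_{\sigma_i\text{-adversaries}}\mathbb E\Big[\sum_{t=h}^H r_i(s_t,a_t)\,\Big|\,\tau_h\Big].$$
We write $V^\pi(s)$ for the vector of values at the initial history $s$. The adversaries observe the history just as the agents do, which preserves the robust Bellman recursion.

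**Solution concepts.** A *deviation* of agent $i$ replaces its recommended action by a possibly random function of the history and of that recommendation. A policy is:

- an *$\varepsilon$-robust correlated equilibrium (CE)* if no deviation raises the deviator's robust value by more than $\varepsilon$ at any initial state;
- an *$\varepsilon$-robust coarse correlated equilibrium (CCE)* if this holds for deviations that ignore the recommendation;
- an *$\varepsilon$-robust Nash equilibrium (NE)* if it is an $\varepsilon$-robust CCE and a product policy.

An equilibrium is *perfect* if its defining inequality holds after every history. For Markov policies, robust dynamic programming (Iyengar, 2005) shows that the values and the three notions above agree with those of Shi et al. (2024a).

## 3 The Limit Set of Robust Equilibrium Values

### 3.1 Three Bellman operators

For $f:\mathcal S\times\mathcal A\to\mathbb R$, define the pessimistic, optimistic and minmax operators
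$$\mathcal T^-_{f,\sigma}b(s)=\max_a\Big\{f(s,a)+\min_{p\in\mathcal U^\sigma_{s,a}}pb\Big\},\qquad \mathcal T^+_{f,\sigma}b(s)=\max_a\Big\{f(s,a)+\max_{p\in\mathcal U^\sigma_{s,a}}pb\Big\},$$
$$\mathcal M_ib(s)=\min_\nu\max_{a_i}\mathbb E_{a_{-i}\sim\nu}\Big[r_i(s,a)+\min_{p\in\mathcal U^{\sigma_i}_{s,a}}pb\Big].$$
Here $\nu$ ranges over product distributions for NE, and over all distributions for CE and CCE. This is the only place where the solution concept enters. From now on, fix one of the three concepts and call it *equilibrium*.

By Lemma 1 in Appendix A, each operator $\mathcal T$ has a unique *gain* $g\in\mathbb R$ and *bias* $b$ with $\mathcal Tb=b+g$ and $\min b=0$. Denote the three gains by $g^-_\sigma(f)$, $g^+_\sigma(f)$ and $m_i$. The number $m_i$ is the per-step robust minmax value of agent $i$.

### 3.2 Three conditions

For a kernel $P$, let $\mathcal D(P)$ be the set of stationary state-action distributions. These are the $\mu\in\Delta(\mathcal S\times\mathcal A)$ with $\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)P_{s,a}(s')$ for all $s'$. Let $\mathcal F(P)=\{\mu r:\mu\in\mathcal D(P)\}$ be the corresponding payoff polytope of the standard game with kernel $P$.

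**Definition.** For $\zeta\ge0$, let $\mathcal E_\zeta$ be the set of $v\in[0,1]^n$ satisfying the following conditions, and put $\mathcal E=\mathcal E_0$.

- **(C1) Feasibility in hindsight.** For every kernel $P$, some $x\in\mathcal F(P)$ has $x_j\ge v_j-\zeta$ for all $j$ with $P\in\mathcal U^{\sigma_j}$.
- **(C2) Witnesses.** For every $i$, there are $P\in\mathcal U^{\sigma_i}$ and $x\in\mathcal F(P)$ with $x_i\le v_i+\zeta$ and $x_j\ge v_j-\zeta$ for all $j\in J_i$.
- **(C3) Individual rationality.** For every $i$, $v_i\ge m_i-\zeta$.

Condition (C1) says that if the environment were announced, all agents who had considered it possible could be paid. Condition (C2) says that some scenario holds agent $i$ to exactly $v_i$ while paying everyone at least as cautious.

## 4 Algorithm and Theory

### 4.1 An insurance policy built from ledgers

Fix $v\in\mathcal E$ and $H\ge L$, and set
$$\iota=\log\frac{4nH}{L},\qquad \eta=\frac14\sqrt{\frac{n\iota}{LH}},\qquad T_0=\Big\lceil\frac{2\iota}{\delta^2}\Big\rceil .$$

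**Ledgers.** Define two families of functions on $\mathcal S\times\mathcal A$:
$$\Phi_i^-=\{r_j-v_j:j\in J_i\},\qquad \Phi_i^+=\Phi_i^-\cup\{v_i-r_i\}.$$
The subroutine $\mathsf{Ledger}(i,\pm)$ tries to keep the running sums of all $\phi\in\Phi_i^\pm$ from becoming very negative. Let $X_t(\phi)$ be the sum of $\phi$ over the first $t$ steps of the call. Step $t$ is as follows.

1. Form $f_t=\sum_\phi w_t(\phi)\phi$, with probability weights $w_t(\phi)\propto e^{-\eta X_{t-1}(\phi)}$.
2. Let $b_t$ be the bias of $\mathcal T^\pm_{f_t,\sigma_i}$. Prescribe a joint action attaining the maximum in $\mathcal T^\pm_{f_t,\sigma_i}b_t$ at the current state, with fixed tie-breaking.
3. Halt if $\min_\phi X_t(\phi)<-\iota/\eta-11\eta Lt$.

**A probe.** Let $z(s,a)$ be a least likely state under $P^0_{s,a}$, and define
$$\psi(s,a,s')=\mathbf 1\{s'=z(s,a)\}-P^0_{s,a}(z(s,a)).$$
The probe has mean zero under $P^0$. Since $P^0_{s,a}(z(s,a))\le1/S$,
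$$\max_{p\in\mathcal U^{\sigma_i}_{s,a}}\mathbb E_{s'\sim p}\,\psi(s,a,s')=\sigma_i.\tag{1}$$

**Algorithm 1.** Run the following stages until the horizon ends.

1. *Probe.* Prescribe a fixed joint action for $n$ blocks of $T_0$ steps. Block $i$ *fires* if its average of $\psi$, computed from the actions actually played, exceeds $\sigma_i-\delta/2$.
2. *Witness.* If some block fired, call $\mathsf{Ledger}(i,+)$ for the smallest such $i$.
3. *Insurance.* Call $\mathsf{Ledger}(i,-)$ once for each distinct radius $\sigma_i$, in increasing order. If all calls halt, prescribe a fixed joint action.

After the probe stage, the first departure from a prescribed action triggers punishment of the deviator $i$, with ties broken by index. The others then follow the minmax policy against $i$ for the remaining horizon, and $i$ is recommended a fixed action.

### 4.2 The folk theorem: upper and lower bounds

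**Theorem 1 (Folk theorem).** *The set $\mathcal E$ is nonempty, compact and convex, and the following hold for $H\ge L$.*

*(a) Every $\varepsilon$-robust equilibrium $\pi$ satisfies $V^\pi(s)/H\in\mathcal E_{(L+\varepsilon)/H}$ for all $s$.*

*(b) For every $v\in\mathcal E$, Algorithm 1 is an $\varepsilon_H$-robust equilibrium with $\|V^\pi(s)-Hv\|_\infty\le\varepsilon_H$ for all $s$. Here, for a universal constant $C$,*
$$\varepsilon_H=C\Big(\sqrt{nHL\iota}+\frac{n\iota}{\delta^2}\Big).$$

*Consequently, if $\varepsilon_H\le\varepsilon=o(H)$, the per-step values of $\varepsilon$-robust equilibria from any initial state converge to $\mathcal E$ in Hausdorff distance.*

**Theorem 2 (Perfect equilibria).** *Let $v\in\mathcal E$. There is a perfect $\varepsilon$-robust equilibrium with $\|V^\pi(\tau_h)-(H-h+1)v\|_\infty\le\varepsilon$ after every history, where*

*(a) $\varepsilon=O(H^{2/3}\sqrt{\log H})$ in general;*

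*(b) $\varepsilon=O(1)$, with one policy for all $H$, if $v$ lies in the interior of $\mathcal E$.*

*The implied constants may depend on the game and on $v$.*

The gap in (b) cannot in general be zero, because the finitely repeated prisoner's dilemma unravels.

**Theorem 3 (Lower bound).** *For every $\sigma\in(0,1/4]$, there is a two-agent RMG with radii $(\sigma,2\sigma)$, a state $s$ and a point $v\in\mathcal E$ such that, for every $H\ge L$ and every policy $\pi$,*
$$\max_i\big(Hv_i-V_i^\pi(s)\big)\ge\tfrac1{32}\sqrt{HL\log(H/L)}.$$

**Theorem 4 (Price of Markov policies).**

*(a) For every $v\in\mathcal E$, some Markov policy has $V_i^\pi(s)\ge\lfloor H/n\rfloor v_i-L$ for all $i$ and $s$.*

*(b) Let $n\ge2$ and $0<\sigma\le1/(n+1)$. There is an RMG with $\sum_ir_i\equiv1$ and all radii equal to $\sigma$ in which $\mathcal E\supseteq[\frac1{n(n+1)},\frac1{n+1}]^n$. Yet from some state $s$, every Markov policy has $\sum_iV_i^\pi(s)\le(H+L)/(n+1)$.*

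The proofs are in Appendices B–E. We next discuss some consequences.

**Efficient outcomes need no witnesses.** Every vector satisfying (C1) and (C3) is coordinatewise dominated by a point of $\mathcal E$ (Appendix B, Step 4). The Pareto frontier is therefore determined by feasibility in hindsight and individual rationality alone. Condition (C2) does matter below the frontier. With a common reward, for instance, it forces $v_i\ge v_j$ whenever $\sigma_i\le\sigma_j$.

**The least cautious agent sets the trade-off.** By Lemma 2, (C1) says that for all nonzero $\lambda\ge0$,
$$\lambda\cdot v\le g^-_{\sigma(\lambda)}(\lambda\cdot r),\qquad\text{where }\sigma(\lambda)=\min\{\sigma_i:\lambda_i>0\}.$$
A group of agents thus faces a single adversary, whose radius is the smallest in the group. For two agents with $\sigma_1\le\sigma_2$, the larger radius enters (C1) only through the cap $v_2\le g^-_{\sigma_2}(r_2)$. That cap would apply even if agent 2 controlled all actions.

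**Comparison with standard games.** In a standard constant-sum game, all policies have the same welfare. In the game of Theorem 4(b), approximate equilibria with memory have welfare $\frac n{n+1}H-o(H)$. Any method that outputs a Markov policy obtains at most $(H+L)/(n+1)$, however many samples it uses.

**Technical challenges and insights.** Classical trigger strategies steer play along one path with payoff $v$. Here $v$ need not be the payoff of any path, and the policy does not know which adversary it faces. It must pay each agent at least $v_i$ against all of that agent's adversaries. It must also leave one adversary able to hold the agent near $v_i$ under every deviation. The insurance stage does the first job, and the probe and witness stages do the second. The sharp dependence on $L$ comes from a potential that is exponential in the running sums but linear in the bias.

## 5 Related Works

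**Robust Markov games.** Kardeş et al. (2011) and Blanchet et al. (2023) prove that robust equilibria exist. Shi et al. (2024a,b) and Wang (2026) bound the number of samples needed to learn one. The closest long-horizon work is Roch and Wang (2026), which establishes existence of, and algorithms for, stationary average-reward equilibria under irreducibility or weak communication. These works do not characterize the set of equilibrium values. The span bound in Lemma 1 is the stationary form of Lemma 3 of Shi et al. (2024a).

**Folk theorems.** Dutta (1995), Fudenberg and Yamamoto (2011) and Hörner et al. (2011) treat stochastic games with one common kernel, under assumptions that remove the influence of the initial state. Approximate equilibria of long finite games go back to Radner (1980). Our proof of Theorem 2(b) follows the half-space method of Fudenberg, Levine and Maskin (1994), in the block form of Hörner et al. The new part is the construction of transfers for agents with different worst cases.

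Carroll (2021) and Krasikov and Lamba (2023) study uncertain repeated games, requiring equilibrium for every realized sequence of stage games rather than maximizing a worst case. Demeze-Jouatsa (2018) allows ambiguous actions. Lehrer and Pauzner (1999) and Kochov and Song (2023) show how time preferences create gains from intertemporal trade.

**Risk sharing and approachability.** Efficient trade among maxmin agents is known to be governed by their common priors (Billot et al., 2000; Rigotti et al., 2008). The radius $\sigma(\lambda)$ is a dynamic counterpart, in a setting without monetary transfers. The ledgers use Blackwell's (1956) approachability with exponential weights; see Shimkin and Shwartz (1993) for approachability with Markov dynamics. Adapting the target to restrictions on the opponent is close in spirit to opportunistic approachability (Bernstein et al., 2014).

## 6 Conclusion

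We characterized the long-run equilibrium values of time-homogeneous RMGs with TV uncertainty, found the optimal leading rate for attaining them, and showed that Markov policies lose a factor $n$ in the worst case. Open directions include other divergences, adversaries that cannot observe the history, the optimal dependence on $n$ and $\delta$, and learning these equilibria from samples.

## A Preliminaries

Backward induction gives two standard facts about the $T$-step game.

- **(D1)** The value $(\mathcal T^-_{f,\sigma})^T0(s)$ is the maximum over policies of the minimum over $\sigma$-adversaries of $\mathbb E\sum_{t\le T}f(s_t,a_t)$. The same holds for $\mathcal T^+$ with a maximum over adversaries. Deterministic Markov policies are optimal in both cases.
- **(D2)** The agents other than $i$ have a Markov *minmax policy* that, together with a suitable $\sigma_i$-adversary, holds every policy of $i$ to at most $\mathcal M_i^T0(s)$. Conversely, against any policy of the others (product, in the NE case), $i$ secures $\mathcal M_i^T0(s)$ by responding greedily at each history.

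**Lemma 1.** *Let $\mathcal T$ be one of the three operators, with reward $f$ and radius $\sigma$. It has a unique gain $g$ and bias $b$, and*
$$\|b\|_\infty\le\mathrm{sp}(f)/\sigma,\qquad \|\mathcal T^T0-Tg\|_\infty\le\mathrm{sp}(f)/\sigma.$$
*If $b'$ is the bias for another reward $f'$, then $\|b-b'\|_\infty\le2\|f-f'\|_\infty/\sigma$.*

*Proof.* A distribution lies in $\mathcal U^\sigma_{s,a}$ exactly when it shares mass at least $1-\sigma$ with $P^0_{s,a}$. Equivalently, it equals $w+\sigma q$, where $0\le w\le P^0_{s,a}$, $\|w\|_1=1-\sigma$ and $q\in\Delta(\mathcal S)$. Hence $\min_ppb=\sigma\min b+\min_wwb$, and likewise for maxima. The first term does not depend on $(s,a)$, so
$$\mathrm{sp}(\mathcal Tb-\mathcal Tb')\le(1-\sigma)\,\mathrm{sp}(b-b').$$
Banach's theorem on functions modulo constants gives a unique $(g,b)$.

Next, $\mathrm{sp}(b)\le\mathrm{sp}(\mathcal Tb-\mathcal T0)+\mathrm{sp}(\mathcal T0)\le(1-\sigma)\mathrm{sp}(b)+\mathrm{sp}(f)$, which is the first bound. Applying the monotone map $\mathcal T^T$ to $b-\|b\|_\infty\le0\le b$ gives the second.

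For two biases, $\mathrm{sp}(b-b')\le(1-\sigma)\mathrm{sp}(b-b')+2\|f-f'\|_\infty$. Both have minimum zero, so $\|b-b'\|_\infty\le\mathrm{sp}(b-b')$. ∎

**Lemma 2 (Dual form).** *Condition (C1) holds if and only if $g^-_{\sigma_i}(f)\ge-\zeta$ for all $i$ and all $f\in\mathrm{conv}\,\Phi_i^-$. Condition (C2) holds if and only if $g^+_{\sigma_i}(f)\ge-\zeta$ for all $i$ and all $f\in\mathrm{conv}\,\Phi_i^+$.*

*Proof.* We first show that
$$g^-_\sigma(f)=\min_{P\in\mathcal U^\sigma}\max_{\mu\in\mathcal D(P)}\mu f,\qquad g^+_\sigma(f)=\max_{P\in\mathcal U^\sigma}\max_{\mu\in\mathcal D(P)}\mu f.\tag{2}$$
For $\mu\in\mathcal D(P)$ and the relevant bias $b$, stationarity gives
$$\mu f=\sum_{s,a}\mu(s,a)\,[f(s,a)+P_{s,a}b-b(s)].$$
Every $\mathcal D(P)$ contains a distribution supported on the greedy actions. For $\mathcal T^-$, the bracket is at least $g$ at greedy actions for every $P\in\mathcal U^\sigma$. It is at most $g$ everywhere when each $P_{s,a}$ minimizes $pb$. For $\mathcal T^+$, the bracket is always at most $g$, with equality at greedy actions and maximizing kernels. This proves (2).

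The uncertainty sets are nested. So (C1) says that $\max_{\mu\in\mathcal D(P)}\min_{\phi\in\Phi_i^-}\mu\phi\ge-\zeta$ for every $i$ and every $P\in\mathcal U^{\sigma_i}$. The minimax theorem and (2) give the first claim.

The second claim follows in the same way once $\bigcup_{P\in\mathcal U^{\sigma_i}}\mathcal D(P)$ is known to be compact and convex. This union is the projection onto the $(s,a)$-marginal $\mu$ of a polytope. The polytope consists of the distributions $\omega(s,a,s')$ whose $s$- and $s'$-marginals agree and that satisfy
$$\sum_{s'}|\omega(s,a,s')-\mu(s,a)P^0_{s,a}(s')|\le2\sigma_i\,\mu(s,a)\quad\text{for all }(s,a).\qquad∎$$

Since $g^\pm(f-c)=g^\pm(f)-c$ for constants $c$, each dual constraint is linear in $(v,\zeta)$. Thus $\mathcal E_\zeta$ is compact and convex, and $\bigcap_{\zeta>0}\mathcal E_\zeta=\mathcal E$. By homogeneity, for $v\in\mathcal E$ and $\lambda$ supported in $J_i$,
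$$\lambda\cdot v\le g^-_{\sigma_i}(\lambda\cdot r)\ \text{ if }\lambda\ge0,\qquad \lambda\cdot v\le g^+_{\sigma_i}(\lambda\cdot r)\ \text{ if }\lambda_j\ge0\text{ for all }j\ne i.\tag{3}$$

## B Proof of Theorem 1

Every $f\in\mathrm{conv}\,\Phi_i^\pm$ has $\|f\|_\infty\le1$ and $\mathrm{sp}(f)\le1$. Its biases therefore take values in $[0,L]$. The key estimate is the following lemma, proved in Section B.2.

**Lemma 3.** *Let $v\in\mathcal E$. Consider either a call of $\mathsf{Ledger}(i,-)$ against any $\sigma_i$-adversary, or a call of $\mathsf{Ledger}(i,+)$ against the $\sigma_i$-adversary that maximizes $pb_t$ at step $t$. Given any history at the start of the call, the probability that it halts with all its prescriptions obeyed is at most $\frac43(n+1)e^{-\iota}$.*

### B.1 Main argument

**Step 1: necessity.** Let $\pi$ be any policy and put $v=V^\pi(s)/H$. A $\sigma_i$-adversary is also a $\sigma_j$-adversary for every $j\in J_i$. Against every $\sigma_i$-adversary, therefore, each $f\in\mathrm{conv}\,\Phi_i^-$ has nonnegative expected sum. By (D1) and Lemma 1, $g^-_{\sigma_i}(f)\ge-L/H$.

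Against the adversary attaining $V_i^\pi(s)$, the expected sum of $v_i-r_i$ is zero. Hence each $f\in\mathrm{conv}\,\Phi_i^+$ has nonnegative expected sum against that adversary, and $g^+_{\sigma_i}(f)\ge-L/H$. By Lemma 2, (C1) and (C2) hold with $\zeta=L/H$ for every policy.

If $\pi$ is an $\varepsilon$-robust equilibrium, (D2) gives $Hv_i+\varepsilon\ge Hm_i-L$. This proves (a).

Exact Markov equilibria exist for every $H$, by backward induction and Nash's theorem. So the nested compact sets $\mathcal E_\zeta$, $\zeta>0$, are nonempty. Their intersection $\mathcal E$ is then nonempty, and they converge to it in Hausdorff distance.

**Step 2: every agent is paid.** Let $v\in\mathcal E$. Claim (b) is trivial if $nL\iota>H$ or $nT_0>H$, so assume neither holds. In particular, $\eta L\le1/4$. Define
$$B=nT_0+(n+1)(\iota/\eta+1)+11\eta LH=O\big(\sqrt{nHL\iota}+n\iota/\delta^2\big).$$
By the halting rule, a call that has run for $t$ steps satisfies
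$$X_t(\phi)\ge-\iota/\eta-11\eta Lt-1\quad\text{for all of its functions }\phi.\tag{4}$$

Fix an agent $j$ and a $\sigma_j$-adversary, and let everyone obey. If $\sigma_i>\sigma_j$, then by (1) the conditional mean of $\psi$ is at most $\sigma_i-\delta$. By the Azuma–Hoeffding inequality, block $i$ fires with probability at most $e^{-T_0\delta^2/2}\le e^{-\iota}$. Lemma 3 applies to the insurance call with radius $\sigma_j$. So, except with probability
$$\big(n+\tfrac43(n+1)\big)e^{-\iota}\le L/H,\tag{5}$$
no block with $\sigma_i>\sigma_j$ fires and that insurance call does not halt.

On this event, every call that is made contains the function $r_j-v_j$. These calls cover all steps after the probe, and there are at most $n+1$ of them. Summing (4) gives $\sum_{h\le H}(r_j-v_j)\ge-B$. Off the event, the sum is at least $-H$. Hence
$$V_j^\pi(s)\ge Hv_j-B-L.\tag{6}$$

**Step 3: no deviation gains much.** Fix an agent $i$ and any deviation, including the trivial one. Let $\theta$ be the first step after the probe at which $i$ disobeys, with $\theta=H+1$ if there is none. Consider the $\sigma_i$-adversary that acts as follows.

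- In block $i$, it gives $\psi$ mean $\sigma_i$. In the other blocks, it uses $P^0$.
- During $\mathsf{Ledger}(i,+)$, it maximizes $pb_t$.
- After step $\theta$, it acts as in (D2).
- In all other situations, it uses $P^0$.

Block $i$ fails to fire with probability at most $e^{-\iota}$. Each other block $k$ fires with probability at most $e^{-\iota}$, because $\sigma_k\ge\delta$. These bounds hold whatever actions are played. By Lemma 3 and (5), except with probability $L/H$, only block $i$ fires and the witness call does not halt before step $\theta$.

On this event, (4) with $\phi=v_i-r_i$ gives $\sum_{h<\theta}(r_i-v_i)\le B$. The expectation of this sum is therefore at most $B+L$. Step $\theta$ contributes at most 1.

After step $\theta$, the recommendation to $i$ carries no information. By (D2), Lemma 1 and (C3), the remaining expected sum of $r_i-v_i$ is at most $L$. Thus the deviation has robust value at most
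$$Hv_i+B+2L+1.\tag{7}$$
Together, (6) and (7) prove (b). The convergence statement follows from (b) and Step 1.

**Step 4: the Pareto frontier.** Suppose $v$ satisfies only (C1) and (C3), and run the insurance stage alone. Lemma 3 uses only (C1) for these calls, so Step 2 gives $V^\pi(s)/H\ge v-o(1)$. By Step 1, any limit point $v'$ of $V^\pi(s)/H$ satisfies (C1) and (C2). Since $v'\ge v$, it also satisfies (C3). Hence $v'\in\mathcal E$ dominates $v$, as claimed in Section 4.2. ∎

### B.2 Proof of Lemma 3

Index the steps from the start of the call. Put
$$W_t=\sum_\phi e^{-\eta X_t(\phi)},\qquad Y_t=1-\eta\, b_{t+1}(s_{t+1})\in[3/4,1].$$
Condition on the history up to $s_t$ and on the prescribed action $a_t$ being played. Write $x=f_t(s_t,a_t)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
$$W_t\le W_{t-1}\,e^{-\eta x+\eta^2}.$$

Each ratio $w_{t+1}(\phi)/w_t(\phi)$ lies in $[e^{-2\eta},e^{2\eta}]$. As $\eta\le1/4$, this gives $\|f_{t+1}-f_t\|_\infty\le e^{2\eta}-1\le3\eta$. Lemma 1 then gives $\|b_{t+1}-b_t\|_\infty\le6\eta L$.

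The gain of $f_t$ is nonnegative by Lemma 2. In both cases of the present lemma, the Bellman equation therefore yields $\mathbb E\,b_t(s_{t+1})\ge b_t(s_t)-x$. It follows that
$$\mathbb E\,Y_t\le Y_{t-1}+\eta x+6\eta^2L\le Y_{t-1}\exp\Big(\frac{\eta x+6\eta^2L}{Y_{t-1}}\Big).$$
Now use $|x|\le1$ and $0\le1/Y_{t-1}-1\le\frac43\eta L$ to obtain
$$\mathbb E[W_tY_t]\le W_{t-1}Y_{t-1}\exp\big(\tfrac43\eta^2L+\eta^2+8\eta^2L\big)\le W_{t-1}Y_{t-1}\,e^{11\eta^2L}.$$

Let $Z_t=e^{-11\eta^2Lt}W_tY_t$, set to zero from the first disobedience on and stopped when the call halts. This is a nonnegative supermartingale with $Z_0\le n+1$. If the call halts with all prescriptions obeyed, then $Z_t\ge\frac34e^\iota$ at that step. Ville's maximal inequality completes the proof. ∎

## C Proof of Theorem 2

### C.1 General points

Divide time into epochs of length $T=\lceil H^{2/3}\rceil$. Restart the $T$-step version of Algorithm 1 in each complete epoch, and play a fixed action in the final incomplete one.

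After any history, all but $2T$ of the remaining steps belong to complete future epochs. Bounds (6) and (7) hold in each such epoch, conditionally on its past. Summing them gives value error and gap $O(T+H\varepsilon_T/T)=O(H^{2/3}\sqrt{\log H})$. ∎

### C.2 Interior points

We first allow fictitious transfers, and then finance them from a bounded account.

A *contract* consists of a length $T$, a $T$-step policy (product, in the NE case), and a transfer $y\in\mathbb R^n$ depending on the history $\tau_{T+1}$. Write $R=\sum_{t\le T}r(s_t,a_t)$. Let $u_k(s)$ be the minimum of $\mathbb E[R_k+y_k]$ over $\sigma_k$-adversaries, starting from $s$. We require that no deviation of any agent $k$ raises this quantity.

**Step 1: a contract for each direction.** We claim that for every Euclidean unit vector $\lambda$, some contract satisfies
$$\lambda\cdot y\equiv0\qquad\text{and}\qquad\lambda\cdot u(s)>T\,\lambda\cdot v\ \text{ for all }s.\tag{8}$$

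Choose $\rho>0$ with $v+\rho\lambda\in\mathcal E$. In the first three cases below, take $T>\sqrt nL/\rho$, and note that $\mathrm{sp}(\lambda\cdot r)\le\sqrt n$. When $\lambda_i\ne0$, *selling the game to $i$* means using the transfers
$$y_k=-R_k\quad(k\ne i),\qquad y_i=\sum_{k\ne i}\lambda_kR_k/\lambda_i.$$
Then $\lambda\cdot y=0$, agent $i$ receives $\lambda\cdot R/\lambda_i$ in total, and everyone else receives zero.

*Case 1: $\lambda\ge0$.* Sell the game to an agent $i$ of smallest radius in the support of $\lambda$. Use the optimal policy for $\mathcal T^-_{\lambda\cdot r,\sigma_i}$. Agent $i$ cannot improve on this optimum, and the others are indifferent. By Lemma 1 and (3) applied to $v+\rho\lambda$,
$$\lambda\cdot u(s)\ge T(\lambda\cdot v+\rho)-\sqrt nL>T\,\lambda\cdot v.$$

*Case 2: $\lambda=-e_i$.* Sell the game to $i$. The others use the minmax policy, and $i$ uses a deterministic best response. By (C3) for $v-\rho e_i$, we have $u_i(s)\le Tm_i+L\le T(v_i-\rho)+L<Tv_i$.

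*Case 3: $\lambda_i<0$ is the only negative coordinate, some $\lambda_j$ is positive, and $\lambda$ is supported in $J_i$.* Sell the game to $i$, and use the deterministic optimal policy for $\mathcal T^+_{\lambda\cdot r,\sigma_i}$. If $i$ ever disobeys, subtract $F=T\sqrt n/|\lambda_i|$ from $y_i$ and add $\lambda_iF/\lambda_j$ to $y_j$. This preserves $\lambda\cdot y=0$.

The fine is at least the range of $\lambda\cdot R/\lambda_i$, so disobeying cannot help $i$ against any fixed adversary. The others receive zero as long as $i$ obeys. Multiplication by $\lambda_i<0$ turns the minimum over adversaries into a maximum, so
$$\lambda\cdot u(s)=\lambda_iu_i(s)=(\mathcal T^+_{\lambda\cdot r,\sigma_i})^T0(s).$$
Now (8) follows from Lemma 1 and (3), as in Case 1.

*Case 4: all remaining directions.* There are $i\ne j$ with $\lambda_i<0$ such that either $\lambda_j<0$, or $\lambda_j>0$ and $\sigma_j<\sigma_i$. Let these two agents bet on the probe. Take $T=1$ and $F=3\sqrt n/\delta$, and set
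$$y_i=F\psi/\lambda_i,\qquad y_j=-F\psi/\lambda_j,\qquad y_k=0\ \text{ otherwise}.$$
At each state, play a Nash equilibrium of the one-shot game with payoffs
$$Q_k(s,a)=r_k(s,a)+\min_{p\in\mathcal U^{\sigma_k}_{s,a}}\mathbb E_p\,y_k.$$

By (1), the transfer of $i$ contributes $F\sigma_i$ to $\lambda\cdot Q(s,a)$. The transfer of $j$ contributes at least zero if $\lambda_j<0$, and exactly $-F\sigma_j$ if $\lambda_j>0$. In both cases $\lambda\cdot u(s)\ge F\delta-\sqrt n>\lambda\cdot v$. This proves the claim.

**Step 2: a bounded account.** The *increment* of a contract is $\xi=y-u(s_1)+Tv$. It takes finitely many values, and (8) says that $\lambda\cdot\xi<0$ for all of them. A strict margin persists in a neighborhood of $\lambda$.

By compactness of the sphere, there are finitely many contracts and a $\kappa>0$ with the following property: for every $d\in\mathbb R^n$, one of them satisfies $d\cdot\xi\le-\kappa\|d\|_2$ on all histories. Let $\bar T$ bound their lengths and let $K$ bound $\|\xi\|_2$.

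The policy starts with $d=0$. It repeatedly plays a contract chosen for the current $d$, and then replaces $d$ by $d+\xi$. No transfer is actually paid. Since
$$\|d+\xi\|_2^2\le\|d\|_2^2-2\kappa\|d\|_2+K^2,$$
the norm cannot increase when it is at least $K^2/(2\kappa)$. Hence $\|d\|_2\le D:=K^2/(2\kappa)+K$ along every history, including those with deviations.

**Step 3: telescoping.** Fix $\tau_h$ and an agent $i$. Consider the contracts that begin in steps $h,\dots,H$, letting the last one run to completion. Let $\Sigma$ be the sum over these contracts of
$$R_i-Tv_i+\xi_i=R_i+y_i-u_i(\text{initial state of the contract}).$$
Whether a contract is included is known when it begins.

If everyone obeys, each term has nonnegative conditional mean against every $\sigma_i$-adversary. Under any deviation of $i$, an adversary chosen contract by contract makes each conditional mean nonpositive.

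The increments telescope, so $\Sigma$ differs from $\sum_{t=h}^H(r_i-v_i)$ by at most $c=2D+2\bar T$. Obedience therefore has robust value at least $(H-h+1)v_i-c$. Every deviation, including the trivial one, has robust value at most $(H-h+1)v_i+c$. ∎

## D Proof of Theorem 3

### D.1 Constructing the hard instance

The states are 0 and 1, and play starts in state 0. Agent 1 chooses between *risky* and *safe*, and agent 2 has one action. The table gives the rewards, the nominal kernel, and a family of kernels $Q_d$ for $d\in[0,1]$.

| State and action | Rewards | Switching probability under $P^0$ | Switching probability under $Q_d$ |
|---|---|---|---|
| 0, risky | $(1,0)$ | $2\sigma$ | $(1-d)\sigma$ |
| 0, safe | $(0,1/2)$ | $0$ | $0$ |
| 1, either | $(1,1)$ | $0$ | $\sigma$ |

Then $Q_0\in\mathcal U^\sigma$ and $Q_d\in\mathcal U^{2\sigma}$. We check that $v=(1,1/2)$ lies in $\mathcal E$.

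Under any $P\in\mathcal U^\sigma$, always playing risky enters state 1 with probability at least $\sigma$ and leaves it with probability at most $\sigma$. Its stationary payoff is thus at least $v$. Under any other kernel, always playing safe pays agent 2 at least $1/2$. This gives (C1).

Always playing risky under $Q_0$ has average payoff exactly $v$. This gives (C2) and $m_2\le1/2$. Since $m_1\le1$, (C3) holds as well.

### D.2 Establishing the lower bound

**Step 1: the two losses.** Fix a policy. Let $N_r$, $N_s$ and $N_1$ count the steps spent in the three rows of the table. Write $\mathbb E_d$ for expectation under $Q_d$, and put $\alpha_d=\mathbb E_dN_s/H$. Evaluating agent 1 under $Q_0$ gives
$$Hv_1-V_1^\pi\ge H\alpha_0.$$

State 1 cannot be left more often than it is entered, so $\mathbb E_dN_1\le(1-d)\mathbb E_dN_r$. In particular, $\mathbb E_dN_r\ge H(1-\alpha_d)/2$. Agent 2 earns $H/2+(N_1-N_r)/2$ in total, and therefore
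$$Hv_2-V_2^\pi\ge dH(1-\alpha_d)/4.$$

**Step 2: change of measure.** Let $M=H\sigma\ge1$ and $d=\frac14\sqrt{\log M/M}$. The claimed lower bound equals $dH/8$. If $\alpha_d\le1/2$, agent 2 loses at least this much.

Suppose instead that $\alpha_d>1/2$. By the chain rule and the Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, the divergence of the trajectory law under $Q_d$ from that under $Q_0$ is at most $\frac43Md^2=\frac1{12}\log M$.

The number $\alpha_d$ is the probability that a uniformly chosen step lies in the second row of the table. Data processing therefore gives
$$\tfrac1{12}\log M\ge\mathrm{kl}(\alpha_d,\alpha_0)\ge\tfrac12\log(1/\alpha_0)-\log2.$$
Thus $\alpha_0\ge\frac14M^{-1/6}\ge d$, where we used $M^{2/3}\ge\log M$. In this case agent 1 loses at least $dH$. ∎

## E Proof of Theorem 4

**Part (a).** Give each agent $i$ a block of $\lfloor H/n\rfloor$ steps, and play the optimal policy for $\mathcal T^-_{r_i,\sigma_i}$ in that block. By (3), $g^-_{\sigma_i}(r_i)\ge v_i$. The claim follows from (D1), Lemma 1 and the nonnegativity of rewards.

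**Part (b), Step 1: the game.** The states are $0,1,\dots,n$, and each agent's action set is $\mathbb Z_n$. In state $k\ge1$, agent $k$ receives 1. In state 0, a prize of 1 goes to the agent whose index is congruent to $\sum_ja_j$ modulo $n$. All other rewards are zero.

Let $\mathsf u$ be uniform on the states, let $\beta=(n+1)\sigma$, and set $P^0_{s,a}=(1-\beta)e_s+\beta\mathsf u$. Obtain $Q_i\in\mathcal U^\sigma$ by moving mass $\sigma$, in every row, from state $i$ to a fixed state in $\{1,\dots,n\}\setminus\{i\}$. The stationary distribution of $Q_i$ has mass zero at $i$, mass $1/(n+1)$ at 0, and mass at least $1/(n+1)$ at every other state.

**Step 2: the cube lies in $\mathcal E$.** Let $v\in[\frac1{n(n+1)},\frac1{n+1}]^n$.

For (C1), let $\mu$ be a stationary state distribution of any stationary policy under any kernel in $\mathcal U^\sigma$. Then $\beta\|\mu-\mathsf u\|_1=\|\mu-\mu P^0\|_1\le2\sigma$. So $\mu$ is within TV distance $1/(n+1)$ of $\mathsf u$.

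Given a probability vector $\lambda$, always award the prize to an agent of largest weight $\lambda_{\max}$. The reward $\lambda\cdot r$ then takes values in $[0,\lambda_{\max}]$ and has mean $(1+\lambda_{\max})/(n+1)$ under $\mathsf u$. Its mean under $\mu$ is therefore at least $1/(n+1)\ge\lambda\cdot v$. Lemma 2 and (2) give (C1).

For (C2), use $Q_i$ and award the prize to $i$ with probability $(n+1)v_i$.

For (C3), let the other agents play independently and uniformly. Under $Q_i$, this holds agent $i$ to an average of $1/(n(n+1))$.

**Step 3: Markov policies.** Start in state 0. Under $Q_i$, state $i$ is never visited. The probability of being in state 0 at step $h$ is
$$p_h=\frac1{n+1}+\frac n{n+1}(1-\beta)^{h-1},$$
whatever $i$ and the policy are.

A Markov policy awards the prize at step $h$ to agent $i$ with some probability $q_{h,i}$. This probability does not depend on the kernel, and $\sum_iq_{h,i}=1$. Evaluating each agent $i$ under $Q_i$ gives
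$$\sum_iV_i^\pi(0)\le\sum_{h=1}^Hp_h\sum_iq_{h,i}\le\frac H{n+1}+\frac1\beta=\frac{H+L}{n+1}.\qquad∎$$
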